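# Poisson level statistics and the absence of the spread-complexity peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peak of the spread complexity above its late-time plateau is widely used as an indicator of quantum chaos, on the premise that uncorrelated levels cannot produce one. We prove this premise in two forms. For independent levels with any common continuous distribution, the averaged complexity of the thermofield-double state never exceeds its plateau, in any dimension and at any temperature. For sequences of $d$-level spectra, random or deterministic, whose levels and spectral weights converge locally to a marked Poisson process, the overshoot is $o(d)$ up to any fixed multiple of the Heisenberg time. This second result makes no assumption on correlations between distant levels, so such correlations cannot create a peak of order $d$ on their own in this time range. It applies to the thermofield-double state of the Anderson model at strong disorder. It also applies to the Krylov complexity of bounded, normalized, traceless operators evolving under a GUE Hamiltonian.

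## 1 Introduction

The Berry–Tabor and Bohigas–Giannoni–Schmit conjectures [1, 2] distinguish integrable from chaotic systems by their local level statistics, which are Poissonian in the first case and of random-matrix type in the second. The spread complexity $K_S(t)$, the mean position of a state on its Krylov chain, offers a dynamical version of this distinction [3]. For random matrices it overshoots its late-time value $K_S^\infty$ by a finite fraction of the dimension $d$, at a time comparable to the Heisenberg time. For uncorrelated levels no overshoot is observed [4, 5], and the height of the peak has been proposed as an order parameter for chaos [6].

This use of the peak requires that Poisson spectra cannot have one. The evidence for that is partial. Exact averages are known for two independent Gaussian levels [7], and Nandy recently obtained them for three [8]. For large $d$, Basu, Das and Madlala find no peak after replacing the Krylov kernel by that of an equally spaced spectrum, a replacement which they report is not asymptotically exact [9]. Ref. [4] traces the peak to the ramp associated with spectral rigidity, and the peaks of certain integrable models have been attributed to their density of states [10]. Ref. [8] leaves open whether neighboring spacings or long-range correlations control the peak, and proposes spectra with only long-range correlations as a test. The difficulty throughout is that the Krylov basis depends nonlinearly on the entire spectrum.

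Here we prove two results. For independent and identically distributed (IID) levels with a continuous distribution, the thermofield-double (TFD) state satisfies

$$
\langle K_S(t)\rangle\le\langle K_S^\infty\rangle \tag{1.1}
$$

for all $t$, all $d$ and all temperatures (Theorem 1). Next, suppose only that the levels, marked by their spectral weights, become Poissonian in windows containing a bounded number of them. In units where the mean spacing is of order $1/d$, we show that

$$
\lim_{d\to\infty}\frac1d\Big\langle\max_{|t|\le Td}\big(K_S(t)-K_S^\infty\big)_+\Big\rangle=0\qquad\text{for every }T<\infty \tag{1.2}
$$

(Theorem 2, with the precise hypothesis in Sec. 4.1). The maximum is inside the average, so (1.2) concerns individual spectra. It also covers deterministic ones, for which no average is taken.

Equation (1.2) decides the test proposed in Ref. [8] at large $d$. Without short-range correlations, neither the density of states nor long-range rigidity produces a peak on the Heisenberg scale. It also has a consequence for chaotic systems. The energy differences of an $N\times N$ matrix from the Gaussian unitary ensemble (GUE) are locally Poissonian, although they are all functions of only $N$ numbers. Hence the operator Krylov complexity [11] of a bounded, normalized, traceless operator has no peak of order $N^2$ at times of order $N^2$.

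Throughout, a peak means an overshoot of the plateau. We do not claim that the complexity is monotonic.

Section 2 expresses the overshoot through projections onto polynomials. Section 3 treats independent levels and Sec. 4 locally Poissonian spectra. The applications are in Sec. 5, and Sec. 6 lists open questions.

## 2 Krylov projections of a finite spectrum

### 2.1 The complexity and its plateau

Let $H=\mathrm{diag}(E_1,\dots,E_d)$ have distinct levels, and let the initial state have weights $w_k>0$ with $\sum_kw_k=1$. The evolved state has components $\psi_k(t)=\sqrt{w_k}\,e^{-iE_kt}$. For the TFD state, $w_k\propto e^{-\beta E_k}$.

The first $m$ Krylov vectors span the vectors $(\sqrt{w_k}f(E_k))_k$, where $f$ is a polynomial of degree less than $m$. Let $P_m$ be the orthogonal projection onto this space, and $p_n(t)$ the probability on site $n$ of the Krylov chain. The position operator is $X=\sum_{m=1}^d(1-P_m)$, and

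$$
K_S(t)=\sum_nn\,p_n(t)=\psi(t)^\dagger X\psi(t).
$$

A superscript $\infty$ denotes the infinite-time average, which keeps only the diagonal terms in the energy basis. With the notation

$$
\mathrm{Off}(P;y)=\sum_{k\ne l}\bar y_kP_{kl}\,y_l ,
$$

we therefore have

$$
\sum_{n<m}\big(p_n(t)-p_n^\infty\big)=\mathrm{Off}(P_m;\psi(t)),\qquad K_S^\infty-K_S(t)=\sum_{m=1}^d\mathrm{Off}(P_m;\psi(t)). \tag{2.1}
$$

### 2.2 Elementary estimates

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. If $0\le P\le1$, then $\|P-\mathrm{diag}\,P\|\le1$. Hence

$$
|\mathrm{Off}(P;y)|\le\|y\|^2,\qquad|\mathrm{Off}(P;y)-\mathrm{Off}(P;y')|\le\|y-y'\|\,(\|y\|+\|y'\|). \tag{2.2}
$$

In the Krylov basis, the only nonzero entries of $[X,H]$ are the Lanczos coefficients $\pm b_n$ next to the diagonal. Thus

$$
\|[X,H]\|\le2\max_nb_n\le2\|H\|. \tag{2.3}
$$

For a real matrix $\Phi$, let $\Pi(\Phi)$ be the projection onto its column space. Then

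$$
\|\Pi(\Phi)-\Pi(\Phi')\|_1\le2r\quad\text{if }\Phi\text{ and }\Phi'\text{ differ in at most }r\text{ rows}, \tag{2.4}
$$

$$
\|\Pi(\Phi)-\Pi(e^D\Phi)\|\le2\|D\|\quad\text{if }D\text{ is real and diagonal}. \tag{2.5}
$$

For (2.4), the image of $\ker(\Phi-\Phi')$ under $\Phi$ lies in both column spaces and has codimension at most $r$ in each. For (2.5), the projection $\Pi_s=\Pi(e^{sD}\Phi)$ obeys $\partial_s\Pi_s=(1-\Pi_s)D\Pi_s+\Pi_sD(1-\Pi_s)$.

## 3 Independent levels

### 3.1 A positive kernel

For two IID levels at $\beta=0$, one has $K_S(t)=\frac12[1-\cos(E_1-E_2)t]$, so that

$$
\langle K_S^\infty-K_S(t)\rangle=\tfrac12\big|\langle e^{-iE_1t}\rangle\big|^2 .
$$

The distance from the plateau is a square. This structure persists in every dimension once all but two levels are held fixed.

**Lemma 1.** *Let $(\mathcal Z,\mu)$ be a probability space and $\varphi:\mathcal Z\to\mathbb R^j$ a measurable map. Let $\Phi$ have rows $\varphi(z_1),\dots,\varphi(z_n)$, and put $\Pi=\Pi(\Phi)$. For fixed $z_3,\dots,z_n$ and any bounded measurable $y:\mathcal Z\to\mathbb C$,*

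$$
\iint\overline{y(z_1)}\;\Pi_{12}\;y(z_2)\,d\mu(z_1)\,d\mu(z_2)\ge0. \tag{3.1}
$$

*Proof.* The matrix $\Pi^\delta=\Phi(\Phi^T\Phi+\delta)^{-1}\Phi^T$ has norm at most one and tends to $\Pi$ as $\delta\downarrow0$. By dominated convergence it suffices to treat $\Pi^\delta$. Put

$$
\Sigma=\delta+\sum_{k\ge3}\varphi(z_k)\varphi(z_k)^T,\qquad a(z)=\Sigma^{-1/2}\varphi(z),
$$

and let $\Gamma$ be the $2\times2$ Gram matrix of $a_1=a(z_1)$ and $a_2=a(z_2)$. The upper left $2\times2$ block of $\Pi^\delta$ has entries $a_k^T(1+a_1a_1^T+a_2a_2^T)^{-1}a_l$, so it equals $1-(1+\Gamma)^{-1}$. In particular,

$$
\Pi^\delta_{12}=\frac{a_1\cdot a_2}{(1+|a_1|^2)(1+|a_2|^2)-(a_1\cdot a_2)^2}.
$$

Set $s=(1+|a|^2)^{-1/2}$ and $u=sa$, so that $|u|<1$. Expanding the denominator gives

$$
\Pi^\delta_{12}=s_1s_2\sum_{i\ge0}(u_1\cdot u_2)^{2i+1}=\Psi(z_1)\cdot\Psi(z_2),\qquad\Psi=\bigoplus_{i\ge0}s\,u^{\otimes(2i+1)} .
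$$

Here $\|\Psi\|^2=|u|^2/(1+|u|^2)\le\frac12$. The integral for $\Pi^\delta$ is therefore $\|\int y\,\Psi\,d\mu\|^2\ge0$. ∎

### 3.2 The bound at all times

**Theorem 1.** *Let $d\ge2$, and let $(E_k,\xi_k)$, $k=1,\dots,d$, be IID in $\mathbb R\times(0,\infty)$, where the distribution of $E_k$ has no atoms. Put $w_k=\xi_k/Z$ with $Z=\sum_k\xi_k$. Then, for all $t$ and $m$,*

$$
\Big\langle\sum_{n<m}p_n(t)\Big\rangle\ge\Big\langle\sum_{n<m}p_n^\infty\Big\rangle. \tag{3.2}
$$

*In particular, $\langle K_S(t)\rangle\le\langle K_S^\infty\rangle$.*

*Proof.* The projection $P_m$ does not depend on the normalization of the weights. It has the form in Lemma 1, with $z=(E,\xi)$ and $\varphi(z)=\sqrt\xi\,(1,E,\dots,E^{m-1})$. Write $Z^{-1}=\int_0^\infty e^{-sZ}ds$, and define the bounded function $y_s(z)=\sqrt\xi\,e^{-s\xi-iEt}$. By permutation symmetry,

$$
\big\langle\mathrm{Off}(P_m;\psi(t))\big\rangle=d(d-1)\int_0^\infty ds\,\Big\langle e^{-s(\xi_3+\dots+\xi_d)}\;\overline{y_s(z_1)}\,(P_m)_{12}\,y_s(z_2)\Big\rangle .
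$$

The integrals may be exchanged because $\sqrt{\xi_1\xi_2}/Z\le\frac12$. Conditionally on $z_3,\dots,z_d$, the average is nonnegative by Lemma 1. Both claims follow from (2.1). ∎

The choice $\xi=e^{-\beta E}$ gives (1.1). Equation (3.2) says more: the averaged Krylov distribution is stochastically dominated by its late-time form, so the bound holds for every increasing cost function on the chain.

The inequality also survives mixtures of IID ensembles. For example, take $d$ uniform points in an interval whose length has a Gamma distribution of shape $d+1$. Their spacings are independent and exponential, so (1.1) holds for this ensemble as well.

## 4 Spectra with Poisson local statistics

### 4.1 Assumption and result

For a single spectrum, $K_S(t)-K_S^\infty$ has zero time average and is negative at $t=0$. It is therefore positive at some times, and a statement without averaging has to be asymptotic.

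Consider a sequence of spectra with distinct levels, positive weights and $d\to\infty$. We use the rescaled variables

$$
x_k=d\,E_k,\qquad\xi_k=d\,w_k,\qquad\tau=t/d .
$$

Let $\Omega_L$ be the space of finite configurations in $[0,L]\times(0,\infty)$, topologized as the disjoint union of the spaces of unordered $n$-tuples. Let $\omega_d(E,L)\in\Omega_L$ consist of the points $\big(d\,(E_k-E),\,\xi_k\big)$ whose first coordinate lies in $[0,L]$. For a finite measure $\nu$ on $(0,\infty)$, write $\mathbb P_\nu$ and $\mathbb E_\nu$ for the law and expectation of the Poisson process with intensity $\mathrm dx\,\nu(\mathrm d\xi)$.

**Definition.** The sequence is *locally Poissonian* if there is a measurable family of finite measures $\nu_E$ with

$$
\int\mathrm dE\int\nu_E(\mathrm d\xi)=\int\mathrm dE\int\xi\,\nu_E(\mathrm d\xi)=1, \tag{4.1}
$$

such that for all $L,R>0$ and every bounded continuous function $h$ on $\Omega_L$,

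$$
\int_{-R}^R\mathrm dE\,\big\langle h(\omega_d(E,L))\big\rangle\longrightarrow\int_{-R}^R\mathrm dE\;\mathbb E_{\nu_E}h. \tag{4.2}
$$

The total mass $\rho(E)$ of $\nu_E$ is the density of states. Condition (4.1) says that no fraction of the levels or of the weight is lost in the limit. At infinite temperature, $\nu_E=\rho(E)\delta_1$, and (4.2) is the usual statement that the levels near a randomly chosen energy are Poissonian. Since $L$ is fixed as $d\to\infty$, correlations between distant levels are left free.

**Theorem 2.** *Every locally Poissonian sequence satisfies (1.2).*

The proof has three steps. We first show that the rest of the spectrum acts on a window only through a concave external field. We then show that Lemma 1 holds approximately for a typical Poisson window, simultaneously for all such fields of moderate slope. This uniformity replaces independence between the window and its exterior. Finally, we express the complexity as an integral over windows.

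### 4.2 Restriction to a window

The next identity is a finite form of the martingale property of conditional determinantal kernels [12]. We include its proof.

**Lemma 2.** *Let $P$ be the projection onto the vectors $(\sqrt{v_k}f(x_k))_k$ with $\deg f<m$, for at least $m$ distinct points $x_k$ and weights $v_k>0$. Let $\mathcal S$ be a random set of $m$ indices, with probability proportional to*

$$
\prod_{k\in\mathcal S}v_k\prod_{k<l\in\mathcal S}(x_k-x_l)^2 .
$$

*For every index set $W$, the principal submatrix $P|_W$ equals $\mathbb E_{\mathcal S}\,\Pi^{W,\mathcal S}$, where $\Pi^{W,\mathcal S}$ is the projection in $\mathbb C^W$ onto the vectors*

$$
\Big(\sqrt{v_k}\,f(x_k)\prod_{i\in\mathcal S\setminus W}(x_k-x_i)\Big)_{k\in W},\qquad\deg f<|\mathcal S\cap W| .
$$

*Proof.* Order the indices with $W$ first, and let $\Phi$ have rows $\sqrt{v_k}(1,x_k,\dots,x_k^{m-1})$. For a matrix $C$ supported on $W\times W$, the Cauchy–Binet formula gives

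$$
\det\big(\Phi^T(1+C)\Phi\big)=\sum_{\mathcal S,\mathcal S'}\det\Phi_{\mathcal S}\;\det(1+C)_{\mathcal S,\mathcal S'}\;\det\Phi_{\mathcal S'} .
$$

The middle factor vanishes unless $\mathcal S\setminus W=\mathcal S'\setminus W=:U$. In that case it equals $\det(1+C)_{\mathcal S\cap W,\,\mathcal S'\cap W}$.

Let $\Phi^U$ have rows $\sqrt{v_k}\prod_{i\in U}(x_k-x_i)\,(1,x_k,\dots,x_k^{m-|U|-1})$ for $k\in W$. By the Vandermonde formula, $\det\Phi_{\mathcal S}=c_U\det\Phi^U_{\mathcal S\cap W}$, with $c_U$ depending only on $U$. Applying Cauchy–Binet again,

$$
\det\big(\Phi^T(1+C)\Phi\big)=\sum_Uc_U^2\,\det\big((\Phi^U)^T(1+C)\Phi^U\big).
$$

At $C=0$, the terms on the right are proportional to the probabilities that $\mathcal S\setminus W=U$. The terms of first order in $C$ therefore give $\mathrm{tr}(PC)=\mathbb E_{\mathcal S}\,\mathrm{tr}(\Pi^{W,\mathcal S}C)$. Since $C$ is arbitrary, the claim follows. ∎

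### 4.3 A uniform bound for a Poisson window

Fix $A\ge1$, $\ell\ge1$, $\varepsilon\in(0,1)$ and a finite set of times $\mathcal T$. For $L\ge\ell$ put

$$
\Lambda=\lceil L^{1/20}\rceil,\qquad M=L^{1/5}.
$$

For a configuration $\{(x_k,\xi_k)\}_{k=1}^n\in\Omega_L$, define

$$
y_k=\min(\sqrt{\xi_k},A)\,e^{-i\tau x_k},\qquad Y=\sum_k|y_k|^2 .
$$

Let $y^b$ be $y$ with the components outside $[b,b+\ell]$ set to zero, and let $\Delta_\ell(u)=(1-|u|/\ell)_+$. The contribution of the window is measured by

$$
F_\tau(\Pi)=\sum_{k\ne l}\bar y_k\Pi_{kl}\,y_l\,\Delta_\ell(x_k-x_l)=\frac1\ell\int_{\mathbb R}\mathrm db\;\mathrm{Off}(\Pi;y^b). \tag{4.3}
$$

Equivalently, $F_\tau(\Pi)=\mathrm{tr}[\Pi(B-\mathrm{diag}\,B)]$, where $B=\ell^{-1}\int\mathrm db\,y^by^{b\dagger}$ is positive semidefinite with trace $Y$. For $0\le\Pi,\Pi'\le1$ it follows that

$$
|F_\tau(\Pi)|\le Y,\qquad|F_\tau(\Pi)-F_\tau(\Pi')|\le2Y\,\|\Pi-\Pi'\|. \tag{4.4}
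$$

Call the configuration *uncrowded* if each closed interval of length $\ell$ contains at most $\Lambda$ points. Then $\|y^b\|^2\le A^2\Lambda$ for all $b$, and Cauchy–Schwarz on each interval gives $0\le B\le A^2\Lambda$. For uncrowded configurations we thus also have

$$
|F_\tau(\Pi)-F_\tau(\Pi')|\le A^2\Lambda\,\|\Pi-\Pi'\|_1. \tag{4.5}
$$

For a real function $V$ on $[0,L]$, let $\Pi_{V,j}$ be the projection onto the vectors $(\sqrt{\xi_k}\,e^{V(x_k)}f(x_k))_k$ with $\deg f<j$. Let $\mathcal V_L$ be the set of concave functions on $[0,L]$ with Lipschitz constant at most $2M$.

**Lemma 3.** *There are open sets $\mathcal G_L\subset\Omega_L$ of uncrowded configurations with the following properties.*

*(i) On $\mathcal G_L$, one has $F_\tau(\Pi_{V,j})\ge-\varepsilon L-4\varepsilon Y$ for all $V\in\mathcal V_L$, $j\ge0$ and $\tau\in\mathcal T$.*

*(ii) For every finite measure $\nu$, $\;\mathbb P_\nu(\mathcal G_L)\to1$ as $L\to\infty$.*

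*Proof.* Adding a constant to $V$ does not change $\Pi_{V,j}$, so we may take $V(0)=0$. By Bronshtein's theorem [13], the concave 1-Lipschitz functions on $[0,1]$ that vanish at $0$ have a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-1/2})$ elements. Rescaling, with $\delta=\varepsilon/(2ML)$, gives an $\varepsilon$-net $\mathcal N$ for our fields with

$$
|\mathcal N|\le\exp(C_\varepsilon L^{3/5}). \tag{4.6}
$$

Let $\mathcal G_L$ consist of the uncrowded configurations with distinct positions for which $F_\tau(\Pi_{V,j})>-\varepsilon L$ whenever $V\in\mathcal N$, $0\le j\le n$ and $\tau\in\mathcal T$. The projections depend continuously on configurations with distinct positions, so $\mathcal G_L$ is open. For $j\ge n$ the projection is the identity and $F_\tau=0$. Property (i) follows from (2.5) and (4.4).

For (ii), let $\rho$ be the total mass of $\nu$. The case $\rho=0$ is trivial. With probability tending to one, $n\le(\rho+1)L$. Condition on such a value of $n$. The marked points are then IID, with uniform and almost surely distinct positions.

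Each interval of length $\ell$ in $[0,L]$ lies in one of at most $L+2$ fixed intervals of length $2\ell$. The probability of crowding is therefore at most

$$
q_L=(L+2)\,\frac{\big(2\ell(\rho+1)\big)^\Lambda}{\Lambda!}\longrightarrow0 .
$$

Fix $V$, $j$ and $\tau$, and put $F=F_\tau(\Pi_{V,j})$. Applying Lemma 1 for each $b$ in (4.3) shows that $F$ has nonnegative mean.

Define $\tilde F$ by omitting from (4.3) those $b$ for which $[b,b+\ell]$ contains more than $\Lambda$ points. Then $\tilde F=F$ on uncrowded configurations, and $|F-\tilde F|\le A^2n$ always. The mean of $\tilde F$ is thus at least $-A^2nq_L$, which exceeds $-\varepsilon L/2$ for large $L$.

Now replace one marked point by another. By (2.4), the projection changes by at most $2$ in trace norm. The truncated functional satisfies (4.5) for every configuration, so this changes $\tilde F$ by at most $2A^2\Lambda$. At fixed projection, the truncated integrand is bounded by $A^2\Lambda$ and changes only for $b$ in a set of length at most $2\ell$. This contributes at most $4A^2\Lambda$.

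McDiarmid's inequality [14] states that a function of $n$ independent variables, each of which can change it by at most $c$, lies $s$ or more below its mean with probability at most $\exp(-2s^2/nc^2)$. With $c=6A^2\Lambda$ and $s=\varepsilon L/2$, we get

$$
\mathbb P_\nu(\tilde F\le-\varepsilon L\mid n)\le\exp(-c'L^{9/10}),
$$

where $c'>0$ depends only on $A$, $\varepsilon$ and $\rho$. By (4.6) and a union bound, the conditional probability of lying outside $\mathcal G_L$ is at most

$$
q_L+|\mathcal T|\,(n+1)\exp\big(C_\varepsilon L^{3/5}-c'L^{9/10}\big).
$$

This tends to zero uniformly in $n\le(\rho+1)L$. ∎

### 4.4 From windows to the full spectrum

We now derive a bound that holds for every spectrum. Fix $T$ and $R>1$, and use Lemma 3 with $\mathcal T=\ell^{-1}\mathbb Z\cap[-T,T]$. Let $I=\{k:|E_k|\le R\}$ and $r=d-|I|$. Define $y_k=\min(\sqrt{\xi_k},A)e^{-i\tau x_k}$ for $k\in I$, and $y_k=0$ otherwise.

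For $a\in\mathbb R$, let $W_a=[a,a+L]$ and $Y_a=\sum_{x_k\in W_a}|y_k|^2$. Call $a$ *good* if $W_a\subset[-Rd,Rd]$ and $\omega_d(a/d,L)\in\mathcal G_L$. Put

$$
\eta=1-\frac1{dL}\int_{\rm good}Y_a\,\mathrm da .
$$

Since $L^{-1}\int_{\mathbb R}Y_a\,\mathrm da=\|y\|^2\le d$, we have $0\le\eta\le1$, and

$$
\big\|\psi(\tau d)-y/\sqrt d\,\big\|^2\le1-\frac{\|y\|^2}d\le\eta,\qquad\frac1L\int_{\text{not good}}Y_a\,\mathrm da\le\eta d. \tag{4.7}
$$

**Removing the outlying levels.** Let $q(x)=\prod_{i\notin I}(x-x_i)$. Let $P'_j$ be the projection onto the vectors $(\sqrt{\xi_k}\,q(x_k)f(x_k))_k$ with $\deg f<j$, which vanish outside $I$. The polynomial $q$ has constant sign on $[-Rd,Rd]$. Hence the $P'_j$ are the Krylov projections of the levels in $I$, with weights proportional to $v_k=\xi_kq(x_k)^2$.

The difference $P_m-P'_{(m-r)_+}$ is a projection of rank at most $r$. Any such projection $Q$ satisfies $\mathrm{Off}(Q;y)\ge-\sum_k|y_k|^2Q_{kk}\ge-A^2r$. Combining this with (2.1), (2.2) and (4.7) gives

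$$
\frac{K_S^\infty-K_S(\tau d)}d\ge G(\tau)-\frac{A^2r}d-2\sqrt\eta,\qquad G(\tau)=\frac1{d^2}\sum_{j=1}^{d-r}\mathrm{Off}(P'_j;y). \tag{4.8}
$$

**Smoothing in time.** Up to a constant, $G=-d^{-2}y^\dagger X'y$, where $X'$ is the position operator of the reduced chain. Equations (2.2) and (2.3) give $|G|\le1$ and $|G'|\le2R$.

Let $s$ and $s'$ be independent with density $(1-\cos s)/(\pi s^2)$, whose characteristic function is $\Delta_1$. Put $\bar G(\tau)=\mathbb E\,G(\tau+s/\ell+s'/L)$. Every $\tau\in[-T,T]$ is within $1/\ell$ of some $\tau'\in\mathcal T$. Since $L\ge\ell$,

$$
|G(\tau)-\bar G(\tau')|\le\gamma:=\mathbb E\min\Big(2,\;\frac{2R\,(1+|s|+|s'|)}\ell\Big). \tag{4.9}
$$

At fixed $R$, $\gamma\to0$ as $\ell\to\infty$.

The smoothing multiplies the $(k,l)$ term of $G$ by $\Delta_\ell(x_k-x_l)\Delta_L(x_k-x_l)$. Moreover, $L\Delta_L(x_k-x_l)$ is the measure of the set of $a$ for which $W_a$ contains both levels. Therefore

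$$
\bar G(\tau')=\frac1{d^2}\sum_{j=1}^{d-r}\frac1L\int_{\mathbb R}\mathrm da\;F_{\tau'}\big(P'_j|_{W_a}\big), \tag{4.10}
$$

where $F_{\tau'}$ is formed from the levels in $W_a$. Translating the window to $[0,L]$ changes $y$ only by an overall phase. By (4.4) and (4.7), the windows that are not good contribute at least $-\eta$ to (4.10).

**The good windows.** Fix $j$ and apply Lemma 2 to $P'_j$. Since $F_{\tau'}$ is linear, it suffices to bound the integral over good $a$ for each fixed $\mathcal S$.

Let $\mathcal C=\{x_i:i\in\mathcal S\text{ or }i\notin I\}$, a set of at most $d$ points. In a good window, the projection in Lemma 2 has the form $\Pi_{V_a,j'}$ for some $j'$, with

$$
V_a(x)=\sum_{z\in\mathcal C\setminus W_a}\ln|x-z| .
$$

This function is smooth and concave on $W_a$. Hence $J_a=\{x\in W_a:|V_a'(x)|\le2M\}$ is an interval, possibly empty. Let $e_a$ be the length of $W_a\setminus J_a$.

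After translation, $V_a$ agrees on $J_a$ with an element of $\mathcal V_L$, obtained by extending it linearly (or taking zero if $J_a$ is empty). The window is uncrowded, so at most $\Lambda(e_a+2)$ of its levels lie outside $J_a$. Equations (2.4) and (4.5), together with Lemma 3(i), give

$$
F_{\tau'}(\Pi_{V_a,j'})\ge-\varepsilon L-4\varepsilon Y_a-2A^2\Lambda^2(e_a+2). \tag{4.11}
$$

To control $e_a$ we use Boole's identity [15]: for a finite set $\mathcal D\subset\mathbb R$ and $h_{\mathcal D}(x)=\sum_{z\in\mathcal D}(x-z)^{-1}$, the set $\{|h_{\mathcal D}|>M\}$ has length $2|\mathcal D|/M$. Since $V'_a=h_{\mathcal C}-h_{\mathcal C\cap W_a}$,

$$
e_a\le\big|W_a\cap\{|h_{\mathcal C}|>M\}\big|+\frac{2\,|\mathcal C\cap W_a|}M,\qquad\text{so}\qquad\frac1L\int_{\rm good}e_a\,\mathrm da\le\frac{4d}M .
$$

The good $a$ form a set of length at most $2Rd$. Integrating (4.11) thus gives, for every $j$ and $\mathcal S$,

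$$
\frac1{dL}\int_{\rm good}\mathrm da\;F_{\tau'}(\Pi_{V_a,j'})\ge-(2R+4)\,\varepsilon-8A^2\Lambda^2\Big(\frac1M+\frac RL\Big).
$$

Combining this with (4.8)–(4.10), we obtain the deterministic estimate

$$
\max_{|t|\le Td}\frac{K_S(t)-K_S^\infty}d\le3\sqrt\eta+\frac{A^2r}d+\gamma+(2R+4)\,\varepsilon+8A^2\Lambda^2\Big(\frac1M+\frac RL\Big). \tag{4.12}
$$

### 4.5 The limit of large dimension

The Poisson hypothesis enters only through $\eta$ and $r$. For a nonnegative lower semicontinuous function $h$, the lower limit of the left side of (4.2) is at least the right side. This applies to $h=Y\,\mathbf 1_{\mathcal G_L}$, because $\mathcal G_L$ is open. For $d\ge L$, all windows with $|a|\le(R-1)d$ lie in $[-Rd,Rd]$. Hence

$$
\limsup_{d\to\infty}\langle\eta\rangle\le1-\int_{|E|\le R-1}\mathrm dE\;\frac1L\,\mathbb E_{\nu_E}\big[Y\,\mathbf 1_{\mathcal G_L}\big].
$$

As $L\to\infty$, the law of large numbers gives $Y/L\to\int\min(\xi,A^2)\,\nu_E(\mathrm d\xi)$ in probability. Lemma 3(ii) and Fatou's lemma then yield

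$$
\limsup_{L\to\infty}\limsup_{d\to\infty}\langle\eta\rangle\le1-\int_{|E|\le R-1}\mathrm dE\int\min(\xi,A^2)\,\nu_E(\mathrm d\xi). \tag{4.13}
$$

Taking instead $h$ to be the number of points in a window of length one gives

$$
\limsup_{d\to\infty}\,\langle r/d\rangle\le\int_{|E|>R-1}\rho(E)\,\mathrm dE. \tag{4.14}
$$

The right side of (4.12) is nonnegative, so it also bounds the positive part of the left side. Average it, use $\langle\sqrt\eta\rangle\le\langle\eta\rangle^{1/2}$, and take limits in the order

$$
d\to\infty,\quad L\to\infty,\quad\varepsilon\to0,\quad\ell\to\infty,\quad R\to\infty,\quad A\to\infty .
$$

The last term of (4.12) is $O(L^{-1/10})$. The fourth and third vanish as $\varepsilon\to0$ and $\ell\to\infty$. The second vanishes by (4.14), and the first by (4.13) and (4.1). This proves Theorem 2. ∎

The plateau itself is of order $d$. By (4.7),

$$
\sum_{n<m}p_n^\infty=\sum_kw_k(P_m)_{kk}\le\frac{A^2m}d+\eta,
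$$

so $K_S^\infty\ge\lfloor d/4A^2\rfloor\,(\frac34-\eta)$. Since $\langle\eta\rangle$ can be made arbitrarily small, the overshoot divided by $K_S^\infty$ also tends to zero in probability.

## 5 Applications

### 5.1 A ramp without a peak

Let $E_k=(k+\sigma g_k)/d$ for $k=1,\dots,d$, with independent standard Cauchy variables $g_k$. Take $\beta=0$, and let $\sigma=o(d)$ diverge arbitrarily slowly. The connected spectral form factor is

$$
\mathrm{Var}\Big(\sum_ke^{-iE_kt}\Big)=d\,\big(1-e^{-2\sigma|t|/d}\big),
$$

which has a linear ramp up to times of order $d/\sigma$.

Each level falls in a given window with probability at most $L/\pi\sigma\to0$. For $E\ne0,1$, the total intensity in the window tends to $\mathbf 1_{(0,1)}(E)$. By the Poisson limit theorem for independent rare events, the sequence is locally Poissonian. It therefore satisfies (1.2) despite its ramp.

### 5.2 The Anderson model

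Let $H=-\Delta+\lambda V$ on a cube of $d$ sites in a cubic lattice of any fixed dimension. The potential is IID with a bounded, compactly supported density, and $\lambda$ is large. The levels are almost surely distinct, and they have a limiting density $\rho$ with $\int\rho=1$ [16].

For large $\lambda$, the fractional-moment localization bound holds at all energies [17]. Minami's theorem [18] then states that the points $d\,(E_k-E)$ converge in distribution to a Poisson process of intensity $\rho(E)$, for almost every $E$ with $\rho(E)>0$.

The remaining energies are harmless. The number of points in $\omega_d(E,L)$ integrates over $E$ to exactly $L$. By Fatou's lemma, the set $\{\rho>0\}$ accounts for all of this in the limit, so the other windows are asymptotically empty.

At fixed $\beta$, $\;d^{-1}\sum_ke^{-\beta E_k}$ converges to $z=\int e^{-\beta E}\rho(E)\,\mathrm dE$. The sequence is thus locally Poissonian, with $\nu_E$ equal to $\rho(E)$ times the point mass at $e^{-\beta E}/z$.

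**Corollary 1.** *The TFD state of this model satisfies (1.2) at every fixed $\beta$.*

### 5.3 Operator complexity in the GUE

Let $H$ be an $N\times N$ GUE matrix with density proportional to $e^{-N\,\mathrm{tr}H^2/2}$. Let $O$ be a deterministic Hermitian matrix with

$$
\mathrm{tr}\,O=0,\qquad\mathrm{tr}\,O^2=N,\qquad\sup_N\|O\|<\infty, \tag{5.1}
$$

for example a nontrivial Pauli string. Its Krylov complexity $K_O(t)$ [11] is the spread complexity of $O$ under $[H,\cdot\,]$, for the inner product $\mathrm{tr}(A^\dagger B)/N$.

**Corollary 2.** *Under (5.1), for every $T<\infty$,*

$$
\lim_{N\to\infty}\frac1{N^2}\Big\langle\max_{|t|\le TN^2}\big(K_O(t)-K_O^\infty\big)_+\Big\rangle=0 .
$$

Poisson statistics for the energy differences of a GUE matrix were argued for and checked numerically in Ref. [19]. We prove the marked version that is needed here.

*Proof.* Let $\lambda_i$ and $u_i$ be the eigenvalues and eigenvectors of $H$. The levels of $[H,\cdot\,]$ are zero and the differences $\lambda_i-\lambda_{i'}$, $i\neq i'$. The latter have weights $|u_i^\dagger Ou_{i'}|^2/N$. Almost surely there are $d=N^2-N+1$ distinct levels, all with positive weight. We show that for each $E\ne0$ the window $\omega_d(E,L)$ converges to the Poisson process with

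$$
\nu_E(\mathrm d\xi)=\rho(E)\,e^{-\xi}\,\mathrm d\xi,\qquad\rho(E)=\int\rho_{\rm sc}(x)\,\rho_{\rm sc}(x-E)\,\mathrm dx,
$$

where $\rho_{\rm sc}$ is the semicircle density. These measures satisfy (4.1), so Theorem 2 then applies.

We use the following standard facts [20, 21]. The $v$-point correlation function is $\det[\mathsf K(x_i,x_{i'})]$, with $\mathsf K$ the Hermite kernel. By Hadamard's inequality it lies between $0$ and $\prod_i\mathsf K(x_i,x_i)$. The probability densities $\sigma_N(x)=\mathsf K(x,x)/N$ are uniformly bounded and converge to $\rho_{\rm sc}$ in $L^1$, hence in $L^2$. Finally, the Christoffel–Darboux formula and the uniform bound on Hermite functions give $|\mathsf K(x,x')|\le C\sqrt N/|x-x'|$.

*Positions.* For bounded intervals $I_1,\dots,I_j$, the $j$-th factorial moment counts $j$ distinct ordered pairs $(i_s,i_s')$ with $d\,(\lambda_{i_s}-\lambda_{i'_s}-E)\in I_s$. View the pairs as the edges of a graph with $v$ vertices and $c$ components. There are finitely many such patterns.

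Choose a root and a spanning tree in each component. Each of the other $v-c$ eigenvalues is confined by its parent to an interval of length $O(N^{-2})$. The Hadamard bound therefore gives a contribution

$$
O\big(N^vN^{-2(v-c)}\big)=O(N^{2c-v}).
$$

This vanishes unless every component has two vertices. Since $E\ne0$, a pair and its reverse cannot both occur for large $N$. So only $j$ disjoint pairs contribute. The case $j=2$ also shows that, with probability tending to one, no two differences in the window share an index.

For disjoint pairs, we integrate $d^{-j}\det\mathsf K$ at the points $x_s$ and $x_s-E-b_s/d$, over $x_s\in\mathbb R$ and $b_s\in I_s$. By $L^2$ convergence, the product of the diagonal entries contributes $\prod_s\rho(E)|I_s|$ in the limit. The rest of the integrand tends to zero almost everywhere, by the off-diagonal bound. It is dominated by $C_j\prod_s\sigma_N(x_s)$, which converges in $L^1$, so its integral tends to zero. All factorial moments thus converge to those of a Poisson process of intensity $\rho(E)$, which implies convergence in distribution.

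*Weights.* The eigenvectors are Haar distributed and independent of the eigenvalues. It remains to show that, for any fixed number $j$ of disjoint pairs, the variables $\sqrt N\,u_i^\dagger Ou_{i'}$ converge to independent standard complex Gaussians.

Obtain the $2j$ eigenvectors by Gram–Schmidt from independent standard complex Gaussian vectors $g_i$. In matrix form, $u=N^{-1/2}g\,\Theta$, where the $2j\times2j$ matrix $\Theta$ tends to the identity in probability. Then

$$
\sqrt N\,u^\dagger Ou=\Theta^\dagger\big(N^{-1/2}g^\dagger Og\big)\Theta .
$$

By (5.1), the entries of the middle matrix have mean zero and variance one, so $\Theta$ does not affect the limit. Given $g_{i'}$, the entry $N^{-1/2}g_i^\dagger Og_{i'}$ is a complex Gaussian of variance $\|Og_{i'}\|^2/N$, which tends to one in probability. Entries belonging to disjoint pairs are independent. The marks $\xi$ therefore converge to independent standard exponential variables, independent of the positions. ∎

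## 6 Conclusions and outlook

For IID levels, the averaged spread complexity stays at or below its plateau because the off-diagonal entry of each Krylov projection is a positive kernel in the two levels involved. For large locally Poissonian spectra, this inequality survives in individual realizations, up to an error $o(d)$ and for times of order $d$. A peak of order $d$ in that time range therefore shows that the levels and weights are not locally Poissonian. Long-range correlations may still affect the height of a peak when short-range correlations are present.

The results are compatible with the peaks found in some integrable models [10]. The logarithmic spectrum studied there, for instance, is locally equally spaced. Its nonuniform density of states would not produce a peak if the levels were independent.

Three questions remain open. We have not shown that the complexity of a Poisson spectrum is monotonic, nor how fast it approaches the plateau. Our hypothesis involves windows of every fixed length, and it is not known whether a fixed number of consecutive spacing ratios would suffice. Finally, Corollary 2 should extend to local chaotic Hamiltonians, which by Theorem 2 would follow from Poisson statistics for their energy differences and matrix elements.
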